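\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\NI}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cV}{{\cal V}}
\newcommand{\sS}{{\sf S}}
\newcommand{\sT}{{\sf T}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\centerline{\bf Closed Forms and Differential Transcendence for the}
\centerline{\bf Fundamental Martingale Kernel of Mixed Fractional Brownian Motion}
\vsp
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\NI{\bf Abstract:} Likelihood inference for processes driven by a mixed fractional Brownian motion $W+W^H$ uses a kernel $g_H(s,t)$ studied in Cai et al. (2016). Prakasa Rao (2021) asked for a closed form for this kernel. We say that a function of $s\in(0,t)$ has a closed form if it satisfies an algebraic differential equation whose coefficients may contain powers, exponentials and Mittag-Leffler type functions of $s$ and $t-s$. This covers finite formulas in elementary, hypergeometric, elliptic and Painlev\'e functions and indefinite integrals, but not arbitrary series or definite integrals. We prove that $g_H(\cdot,t)$ has no closed form for any $H\neq\frac12$ and any $t>0$. More generally, we determine all finite sums of independent fractional Brownian motions whose kernel has a closed form. Apart from a single fractional Brownian motion there is exactly one family, and we compute its kernel. For two components it corresponds to the Hurst indices $\frac13$ and $\frac23$. We also prove that no Karhunen-Lo\`eve eigenfunction of a fractional Brownian motion with $H\neq\frac12$ has a closed form.

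\section{Introduction}

Likelihood methods for processes driven by a fractional Brownian motion (fBm) $W^H$ rest on an explicit formula. The integral of $[s(t-s)]^{1/2-H}$ with respect to $W^H$ over $[0,t]$ is a martingale, called the fundamental martingale (Molchan and Golosov (1969), Norros et al. (1999)). Kleptsyna and Le Breton (2002) used this formula to analyse the maximum likelihood estimator for the fractional Ornstein-Uhlenbeck process. Cialenco et al. (2009) carried their calculations over to stochastic parabolic equations.

The mixed fractional Brownian motion (mfBm) $W+W^H$, where $W$ is an independent Wiener process, was studied by Cheridito (2001) in connection with finance. Cai et al. (2016) showed that its fundamental martingale has as kernel the solution $g_H$ of the equation
\[
g_H(s,t)+H\frac{d}{ds}\int_0^tg_H(r,t)|s-r|^{2H-1}{\rm sign}(s-r)\,dr=1,\qquad 0<s<t. \tag{1.1}
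\]
Chigansky and Kleptsyna (2019) treated the mixed Ornstein-Uhlenbeck process by using spectral asymptotics in place of a formula for $g_H$. Prakasa Rao (2021) considered parabolic equations driven by an infinite dimensional mfBm. He named the absence of such a formula as the obstacle to finer results, and posed the problem of finding a closed form for $g_H$.

The same difficulty occurs in related problems. For a sum of two fBms, Mishura (2015) expressed the maximum likelihood estimator of a drift through an integral equation. Mishura et al. (2026) point out that no explicit kernel is available in that model and compute it numerically. For the Karhunen-Lo\`eve expansion of the fBm, sharp asymptotics are given in Chigansky and Kleptsyna (2018), and their survey (2024) regards an explicit solution as unlikely. Recent results on the eigenfunctions of the fractional Laplacian on an interval can be found in Zhang (2026). We know of no proof, in any of these problems, that a finite formula does not exist.

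In this paper we decide when the kernel has a closed form, for every finite sum of independent fBms. A closed form is understood as a solution of an algebraic differential equation in $s$, with coefficients from a ring containing powers, exponentials and Mittag-Leffler type functions of $s$ and $t-s$. The definition is given in Section 2. In this sense the problem of Prakasa Rao has a negative answer for every $H\neq\frac12$ and every $t>0$. However, not all mixtures behave in this way. A sum of $m\geq2$ fBms with distinct indices has a kernel in closed form exactly when the indices are $j/(m+1)$, $1\leq j\leq m$, and the suitably normalized variances form a geometric progression (Theorem 2.1). We obtain the kernel and the variance of the martingale for this family in Theorem 4.2. The negative statements follow from a theorem on convolution equations whose symbol is a finite sum of powers (Theorem 3.1). In Section 5 we apply it to Karhunen-Lo\`eve eigenfunctions and to symmetric stable processes on an interval.

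The proof of Theorem 3.1 continues the solution analytically around the two end points of the interval. A certain combination of these continuations multiplies the integrand of a Laplace representation by an explicit function $\chi$. If $\chi$ has a pole, iteration produces terms $s^ke^{\omega s}$ at infinity with $k$ arbitrarily large, and we show that an algebraic differential equation does not allow this. Several tools are taken from earlier work. The equation for the Laplace transform in Lemma 3.2 is of the Wiener-Hopf type used by Ukai (1971) and by Chigansky and Kleptsyna (2018). The derivation in Lemma 3.5 is an infinitesimal form of the exponential torus of Ramis (cf. Martinet and Ramis (1991)). The passage from such derivations to solutions of the linearized equation is the idea behind the bridge equation of \'Ecalle (1985). For a survey of differential transcendence, see Rubel (1989).

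\section{The fundamental martingale of a sum of fBms}

Let $W^{H_1},\dots,W^{H_m}$ be independent normalized fBms with $0<H_1<\dots<H_m<1$, and let $\sigma_1,\dots,\sigma_m>0$. Define
\[
X_t=\sum_{j=1}^m\sigma_jW^{H_j}_t,\qquad v(s)=\frac12\sum_{j=1}^m\sigma_j^2|s|^{2H_j},\qquad \kappa_j=\sigma_j^2\,\Gamma(2H_j+1). \tag{2.1}
\]
Then $E(X_sX_r)=v(s)+v(r)-v(s-r)$. With the convention $\hat u(\lambda)=\int e^{-i\lambda s}u(s)ds$, the Fourier transform of the distribution $v''$ is
\[
\Lambda(\lambda)=\sum_{j=1}^m\kappa_j\sin(\pi H_j)\,|\lambda|^{1-2H_j}. \tag{2.2}
\]
We write $\Lambda(D)u=v''*u$. The Wiener integral $\int u\,dX$ has variance $\|u\|_X^2=(2\pi)^{-1}\int|\hat u|^2\Lambda\,d\lambda$. Let $\cH_t$ be the space of distributions supported by $[0,t]$ with $\|u\|_X<\infty$. On this space $\|\cdot\|_X$ is equivalent to the Sobolev norm of order $\frac12-H_1$. Thus $\cH_t$ is a Hilbert space, $C_c^\infty(0,t)$ is dense in it, and $u\mapsto\hat u(0)$ is continuous. By the Riesz theorem there is a unique $g(\cdot,t)\in\cH_t$ such that
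\[
\Lambda(D)g(\cdot,t)=1\quad\mbox{on }(0,t). \tag{2.3}
\]
For $X=W+W^H$ this is the equation (1.1). The process $M_t=\int_0^tg(s,t)dX_s$ satisfies $E(M_tX_s)=s$ for $s\leq t$. Hence it is a Gaussian martingale, with variance $w_t=\int_0^tg(s,t)ds$. We call $g$ the {\it kernel} of $X$. If $m=1$, it is a constant multiple of $[s(t-s)]^{1/2-H_1}$ (cf. Norros et al. (1999)).
\vsp
\NI{\bf Closed forms :}
\vsp
Let $\Sigma$ be the Riemann surface of the logarithm. Let $\cF$ be the field of quotients of finite sums $\sum b_jz^{\beta_j}$ with complex $b_j$ and real $\beta_j$. Each $R\in\cF$ is meromorphic on $\Sigma$. A single term dominates such a sum when $|z|$ is small or large. Therefore there are $0<\rho_0<\rho$ and constants $C,N$ such that
\[
|R(z)|\leq C(|z|^N+|z|^{-N})\quad\mbox{if }|z|\leq\rho_0\mbox{ or }|z|\geq\rho. \tag{2.4}
\]
Denote by $\cC_\vt$ the Hankel contour on $\Sigma$ which comes from infinity along $\arg z=\vt-\pi$, follows the circle $|z|=\rho$, and returns to infinity along $\arg z=\vt+\pi$. The radius $\rho$ will always be so large that (2.4) holds for the elements of $\cF$ involved. Put
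\[
k_R(s)=\frac1{2\pi i}\int_{\cC_0}e^{sz}R(z)\,dz,\qquad s>0. \tag{2.5}
\]
Rotation of the contour continues $k_R$ holomorphically to $\Sigma$, and $k_R'=k_{zR}$. These functions include all exponential polynomials, the powers $s^{b-1}/\Gamma(b)$, and the Mittag-Leffler functions $s^{b-1}E_{a,b}(cs^a)$ with $a>0$, real $b$ and complex $c$. The last correspond to $R=z^{a-b}/(z^a-c)$. Let $\cK_t$ be the ring of functions on $(0,t)$ generated by all $k_R(s)$ and $k_R(t-s)$, $R\in\cF$.
\vsp
\NI{\bf Definition :} An analytic function $f$ on a subinterval of $(0,t)$ has a {\it closed form} if $P(f,f',\dots,f^{(r)})=0$ for some $r\geq0$ and some nonzero polynomial $P$ with coefficients in $\cK_t$.
\vsp
Equivalently, $f$ and its derivatives generate a field of finite transcendence degree over the quotient field of $\cK_t$. Hence the class is preserved by algebraic operations, differentiation, indefinite integration and the solution of algebraic differential equations. It is also preserved by substitution into any function which satisfies an algebraic differential equation with polynomial coefficients. Examples are the elementary, Bessel, hypergeometric, elliptic and Painlev\'e functions. The constants in a formula may depend on $t$ and on the parameters in an arbitrary way. A function with no closed form is, in particular, differentially transcendental over ${\mathbb C}(s)$.
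\vsp
\NI{\bf Theorem 2.1 :} {\it Let $X$ be given by (2.1) and let $t>0$. The kernel $g(\cdot,t)$ is analytic on $(0,t)$. It has a closed form if and only if either

\NI(i) $m=1$, or

\NI(ii) $m\geq2$, $H_j=j/(m+1)$ for $1\leq j\leq m$, and $\kappa_1,\dots,\kappa_m$ is a geometric progression.

\NI In particular, for $m=2$ a closed form exists if and only if $(H_1,H_2)=(\frac13,\frac23)$, and the kernel $g_H(\cdot,t)$ of the mfBm has no closed form for any $H\in(0,1)$, $H\neq\frac12$.}
\vsp
The proof is completed in Section 4. We use the Paley-Wiener-Schwartz theorem (cf. H\"ormander (1990)) and the theorems of Hadamard and Phragm\'en-Lindel\"of (cf. Levin (1996)). The constants $C$ and $N$ may change from line to line.

\section{Convolution equations with no solution in closed form}

Let $a_1>\dots>a_m>-1$, let $c_1,\dots,c_m$ be nonzero complex numbers, and put
$$L(z)=\sum_{j=1}^mc_jz^{a_j},\qquad z\in\Sigma.$$
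For a compactly supported distribution $u$, let $L(|D|)u$ be the distribution with Fourier transform $L(|\lambda|)\hat u(\lambda)$. For a function $F$ on $\Sigma$, write $\tau F(z)=F(ze^{i\pi})$. Define
\[
\chi=\Big(1-\frac{L}{\tau L}\Big)\Big(1-\frac{L}{\tau^{-1}L}\Big)\in\cF. \tag{3.1}
\]
Uniformly in $\arg z$, we have
\[
\lim_{|z|\to\infty}\chi(z)=4\sin^2\frac{\pi a_1}2,\qquad \lim_{|z|\to0}\chi(z)=4\sin^2\frac{\pi a_m}2. \tag{3.2}
\]
\vsp
\NI{\bf Theorem 3.1 :} {\it Let $u$ be a nonzero distribution supported by $[0,t]$ such that $L(|D|)u$ coincides on $(0,t)$ with a polynomial, possibly zero. Then $u$ is analytic on $(0,t)$. If $\chi$ is not constant, then $u$ has no closed form on any subinterval of $(0,t)$.}
\vsp
Let $\cJ f(s)=f(t-s)$. The distributions $u\pm\cJ u$ solve equations of the same kind, and at least one of them is nonzero. If both are analytic on $(0,t)$, so is $u$. A differential equation for $u$ on a subinterval then holds on $(0,t)$. Since $\cJ\cK_t=\cK_t$, a closed form for $u$ gives closed forms for $u\pm\cJ u$. We may therefore assume that
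$$\cJ u=\ve u,\qquad\ve\in\{1,-1\}.$$
\vsp
\NI{\bf An equation for the Laplace transform :}
\vsp
Put
$$U(z)=\int e^{-zs}u(s)\,ds,\qquad A(z)=L(ze^{-i\pi/2}),\qquad q=\frac{A}{\tau A}.$$
The function $U$ is entire and not identically zero. It is polynomially bounded for $\Re z\geq0$, and $U(-z)=\ve e^{tz}U(z)$.
\vsp
\NI{\bf Lemma 3.2 :} {\it There is a holomorphic function $\Psi\not\equiv0$ on $\Sigma$ such that}
\[
AU=\Psi+\ve e^{-tz}\,\tau\Psi, \tag{3.3}
\]
\[
\Psi=q\,\tau^2\Psi-\ve(1-q)e^{-tz}\,\tau\Psi. \tag{3.4}
\]
{\it It satisfies $|\Psi(z)|\leq C(|z|^N+|z|^{-N})$ for $-\frac\pi2\leq\arg z\leq\frac{5\pi}2$. In any sector of finite opening such a bound holds with the additional factor $e^{t|z|}$.}
\vsp
\NI{\bf Proof :} Choose an even integer $n\geq2$ larger than the degree of the polynomial, and let $y$ be the $n$-th derivative of $L(|D|)u$. Then $y=0$ on $(0,t)$ and $\cJ y=\ve y$. Away from the origin, the inverse Fourier transform of $|\lambda|^{n+a_j}$ is a multiple of $|s|^{-1-n-a_j}$. Hence $y$ is smooth outside $[0,t]$ and integrable at infinity. It follows that $y=y_-+\ve\cJ y_-$, where $y_-$ is the sum of an integrable function and a compactly supported distribution, both supported by $(-\infty,0]$. The Laplace transform of $y_-$ is holomorphic for $\Re z<0$, and it is continuous and polynomially bounded for $\Re z\leq0$. Define
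$$\Psi(z)=z^{-n}\int e^{-zs}y_-(s)\,ds,\qquad\frac\pi2\leq\arg z\leq\frac{3\pi}2.$$
Taking the Fourier transform of $y$, we get (3.3) on the ray $\arg z=\frac\pi2$.

Now use (3.3) to define $\Psi$ successively on the adjacent closed half planes of $\Sigma$, in both directions. The definitions agree on the common boundary rays because (3.3) holds on $\arg z=\frac\pi2$. By Morera's theorem $\Psi$ is holomorphic on $\Sigma$, and $\Psi\not\equiv0$ since $AU\not\equiv0$. For $|\arg z|\leq\frac\pi2$ the bound follows from $\Psi=AU-\ve e^{-tz}\tau\Psi$. For $\frac{3\pi}2\leq\arg z\leq\frac{5\pi}2$ it follows from $\tau\Psi=\ve e^{tz}(AU-\Psi)$, applied in the left half plane.

Applying $\tau$ to (3.3) and using the symmetry of $U$, we obtain
$$(\tau A)U=\tau^2\Psi+\ve e^{-tz}\,\tau\Psi.$$
Multiplication by $q$ and comparison with (3.3) give (3.4). Subtraction of (3.3) gives $\tau^2\Psi-\Psi=(\tau A-A)U$, which yields the bound in the remaining sectors.
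\vsp
\NI{\bf Continuation around the end points :}
\vsp
For $R\in\cF$ and $-\frac\pi2\leq\alpha\leq\frac{5\pi}2$, let
$$\phi_R(s)=\frac1{2\pi i}\int_{\rho e^{i\pi}}^{\infty e^{i\alpha}}e^{sz}R(z)\Psi(z)\,dz,\qquad|\arg s+\alpha-\pi|<\frac\pi2.$$
The path follows the circle $|z|=\rho$ and then the ray $\arg z=\alpha$. By Lemma 3.2 and Cauchy's theorem, these integrals define one holomorphic function on $|\arg s|<2\pi$. A change of $\rho$ alters it by an entire function. Therefore
\[
f_R(s)=\phi_R(s)-\phi_R(se^{2\pi i}),\qquad-2\pi<\arg s<0, \tag{3.5}
\]
does not depend on $\rho$. It is linear in $R$, and $f_R'=f_{zR}$.

For an analytic function $f$ on $(0,t)$, let $\cM f$ denote its continuation from the point $t/2$ once counterclockwise along the circle $|s|=t/2$, when this exists. Then $\cN=\cJ\cM\cJ$ is continuation around the point $t$. Put
$$\cG=(1-\cM^{-1})(1-\cN),\qquad\tilde\chi(z)=\chi(ze^{i\pi/2}).$$
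\vsp
\NI{\bf Lemma 3.3 :} {\it Each $f_R$ extends analytically from the lower half plane to $(0,t)$, and $u=f_{1/A}$ on $(0,t)$. Let $\cV$ be the linear span of the functions $f_R,\cJ f_R,k_R,\cJ k_R$, $R\in\cF$. Then $\cM$ and $\cN$ are bijections of $\cV$, and}
\[
\cG f_R=f_{\tilde\chi R},\qquad\cG k_R=0,\qquad\cG\cJ k_R=0. \tag{3.6}
\]
\vsp
\NI{\bf Proof :} Define linear operators on $\cF$ by
$$\sT R=\tau^{-2}(qR),\qquad\sS R=\ve\,\tau^{-1}((1-q)R).$$
The operator $\sT$ is invertible. For $-\pi<\arg s<0$, the value $\phi_R(se^{2\pi i})$ is given by the integral with $\alpha=-\frac\pi2$. Insert (3.4) into this integral. Substitute $\zeta=ze^{2\pi i}$ in the first term and $\zeta=ze^{i\pi}$ in the second. The rays become $\arg\zeta=\frac{3\pi}2$ and $\arg\zeta=\frac\pi2$, and the circular arcs contribute entire functions of $s$. Thus
$$\phi_R(se^{2\pi i})=\phi_{\sT R}(s)+\phi_{\sS R}(t-s)+E(s),$$
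where $0<\arg(t-s)<\pi$ and $E$ is entire. The right side is analytic across $(0,t)$. On this interval we get
\[
\cM\phi_R=\phi_{\sT R}+\cJ\phi_{\sS R}+E,\qquad f_R=(1-\cM)\phi_R=\phi_R-\phi_{\sT R}-\cJ\phi_{\sS R}-E. \tag{3.7}
\]
Entire functions and the functions $\cJ\phi_R$ are holomorphic for $|s|<t$, so they are fixed by $\cM$. Applying $1-\cM$ to the first identity, and $(1-\cM)\cJ$ to the second, we find
\[
\cM f_R=f_{\sT R},\qquad(1-\cM)\cJ f_R=-f_{\sS R}. \tag{3.8}
\]
Also $\cM k_R=k_{\tau^{-2}R}$ and $\cM\cJ k_R=\cJ k_R$. Since $\sT$ is invertible, $\cM$ maps $\cV$ onto itself, and it is injective by uniqueness of analytic continuation. The same then holds for $\cN$.

By (3.8), $(1-\cN)f_R=-\cJ f_{\sS R}$ and $(1-\cM)(1-\cN)f_R=f_{\sS^2R}$. Hence $\cG f_R=-f_{\sT^{-1}\sS^2R}$. Now
$$-\sT^{-1}\sS^2R=(1-q^{-1})(1-\tau q)R=\Big(1-\frac{\tau A}{A}\Big)\Big(1-\frac{\tau A}{\tau^2A}\Big)R=\tilde\chi R,$$
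which proves the first relation in (3.6). The second follows from $\cN k_R=k_R$. The third holds because $(1-\cN)\cJ k_R=\cJ k_{R-\tau^{-2}R}$ is fixed by $\cM$.

It remains to identify $u$. Let $\varphi\in C_c^\infty(0,t)$ and $\tilde\varphi(z)=\int e^{sz}\varphi(s)ds$. Fourier inversion and (3.3) give
$$\langle u,\varphi\rangle=\frac1{2\pi i}\int_{\rho-i\infty}^{\rho+i\infty}\Big(\frac\Psi A+\ve e^{-tz}\frac{\tau\Psi}A\Big)\tilde\varphi\,dz,$$
with $|\arg z|<\frac\pi2$ on the path. The function $e^{-tz}\tilde\varphi$ decreases faster than any power of $|z|$ in $\Re z\geq\rho$, so the second term contributes zero. The function $\tilde\varphi$ decreases in the same way in $\Re z\leq\rho$. In the first term we may thus replace the line by the path which comes in along $\arg z=-\frac\pi2$, follows $|z|=\rho$, and leaves along $\arg z=\pi$. For $s,\eta>0$, the integral of $e^{(s-i\eta)z}\Psi/(2\pi iA)$ over this path is $f_{1/A}(s-i\eta)$, by (3.5). On the path we have $|e^{-i\eta z}|\leq e^{\eta\rho}$. Integrating against $\varphi$ and letting $\eta\downarrow0$, we obtain $\langle u,\varphi\rangle=\int f_{1/A}\varphi\,ds$.
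\vsp
\NI{\bf Behaviour at infinity :}
\vsp
Fix a real number $\vt_0$. Let $\cP$ be the set of holomorphic functions on $\{s\in\Sigma:|s|>3t\}$ with the following property: for some $\eta>0$, the function grows at most polynomially as $|s|\to\infty$ in every closed subsector of
\[
-\frac\pi2-\eta<\arg s+\vt_0<\frac\pi2. \tag{3.9}
\]
This is a ring, and it is closed under differentiation by Cauchy's estimates. The next lemma uses the fact that the opening of (3.9) exceeds $\pi$.
\vsp
\NI{\bf Lemma 3.4 :} {\it If $\sum_{j=1}^nh_j(s)e^{\omega_js}=0$ with $h_j\in\cP$ and distinct complex numbers $\omega_j$, then all $h_j$ are zero.}
\vsp
\NI{\bf Proof :} Choose a closed sector of opening $\beta\pi$, $1<\beta<2$, in which all $h_j$ grow at most polynomially. After a small rotation, its bisector $\arg s=\alpha$ is such that the numbers $\Re(\omega_je^{i\alpha})$ are distinct. Let the largest correspond to $j=1$. Then $h_1(s)=O(e^{-c|s|})$ on the bisector for some $c>0$. For large $s_0$ and $N$, the function
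$$b(w)=s^{-N}h_1(s),\qquad s=e^{i\alpha}(s_0+w^\beta),$$
is holomorphic for $\Re w>0$, and it is continuous and bounded for $\Re w\geq0$. Moreover $b(x)=O(e^{-cx^\beta})$ as $x\to+\infty$. For any $k>0$, the Phragm\'en-Lindel\"of theorem in the two quadrants shows that $e^{kw}b(w)$ is bounded in the half plane. It is then bounded by its supremum on the imaginary axis, so $|e^{kw}b(w)|\leq\sup|b|$. Letting $k\to\infty$ gives $h_1=0$. The lemma follows by induction on $n$.
\vsp
Let $\cB$ be the ring of functions on $(0,t)$ generated by $\cV$. It contains $\cK_t$ and $u$, and it is closed under differentiation. The maps $\cM$ and $\cN$ are automorphisms of $\cB$ which commute with $d/ds$. A {\it derivation} of $\cB$ is a ${\mathbb C}$-linear map $\delta:\cB\to\cB$ with $\delta(f_1f_2)=f_1\delta f_2+f_2\delta f_1$.
\vsp
\NI{\bf Lemma 3.5 :} {\it There is a derivation $\delta$ of $\cB$ which commutes with $d/ds$, maps $\cV$ into the exponential polynomials, and satisfies}
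\[
\delta f_R(s)=\sum_{\vt_0-\pi<\arg\zeta\leq\vt_0+\pi}\zeta\,\Res_{z=\zeta}\big[e^{sz}R(z)\Psi(z)\big],\qquad R\in\cF. \tag{3.10}
\]
\vsp
\NI{\bf Proof :} We first continue the elements of $\cV$ to infinity through the lower half plane. By (3.8), the continuation of $f_R$ from $(0,t)$ to the upper half plane is $f_{\sT R}(se^{-2\pi i})$. Hence all elements of $\cV$ are holomorphic in the lower half plane. There the functions $k_R$, $f_R$, $\cJ k_R$ and $\cJ f_R$ have the form
\[
\frac1{2\pi i}\int_{\cC_\vt}e^{sz}F(z)\,dz \tag{3.11}
\]
with $\vt=\frac\pi2$ and with $F$ equal, respectively, to
$$R,\qquad R\Psi,\qquad-e^{-tz}\,\tau^{-1}R,\qquad-e^{-tz}\,\tau(\Psi\,\sT R).$$
For the first two this is the definition. For the last two it follows on rotating the variable of integration by $\pm\pi$.

In each case $F$ is meromorphic on $\Sigma$ and its poles lie in some $\rho_0<|z|<\rho$. Outside this set, $|F(z)|\leq C|z|^{-N}e^{3t|z|}$ in any sector of finite opening. Thus (3.11) converges for every real $\vt$ when $|\arg s+\vt|<\frac\pi2$ and $\Re(se^{i\vt})>3t$. As $\vt$ varies, it continues the function to $\{s\in\Sigma:|s|>3t\}$. This continuation embeds $\cB$ in the ring of holomorphic functions on that set.

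A sector of finite opening contains finitely many poles of $F$. Choose $\eta>0$ so that no pole has its argument in either of the intervals $(\vt_0\pm\pi,\vt_0\pm\pi+\eta)$. For $\vt_0<\vt<\vt_0+\eta$ and large $|s|$, shrink the circular part of $\cC_\vt$ to the radius $1/|s|$. Then (3.11) becomes
\[
h(s)+\sum_{\vt_0-\pi<\arg\zeta\leq\vt_0+\pi}\Res_{z=\zeta}\big[e^{sz}F(z)\big], \tag{3.12}
\]
where $h$ is the integral over the shrunken contour. The sum does not depend on $\vt$, and so neither does $h$. The bound on $F$ holds along the whole of this contour, since its rays contain no poles. If $\cos(\arg s+\vt)\geq c>0$, then for large $|s|$,
$$|h(s)|\leq C|s|^{N-1}+C\int_{1/|s|}^\infty x^{-N}e^{-(c|s|-3t)x}dx=O(|s|^N).$$
Finitely many such sectors cover any closed subsector of (3.9). Hence $h\in\cP$.

By Lemma 3.4, the formula
$$\delta\Big(\sum_jh_je^{\omega_js}\Big)=\sum_j\omega_jh_je^{\omega_js},\qquad h_j\in\cP,$$
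defines a map on the ring of all such finite sums. It is a derivation and it commutes with $d/ds$. Each residue in (3.12) is a polynomial in $s$ times $e^{\zeta s}$. Therefore $\delta$ maps $\cV$ into the exponential polynomials and (3.10) holds. Exponential polynomials belong to $\cV$, so $\delta$ maps $\cB$ into itself.
\vsp
\NI{\bf Proof of Theorem 3.1 :} Analyticity was proved in Lemma 3.3. Suppose that $\chi$ is not constant. Then it has a pole on $\Sigma$. Indeed, $\chi(e^w)$ is a quotient of entire functions of finite order. If it had no pole, it would be entire of finite order by Hadamard's theorem. It is bounded outside a vertical strip by (3.2). It would then be bounded in the strip by the Phragm\'en-Lindel\"of theorem, and hence constant.

Let $z_0$ be a pole of $\tilde\chi$ and apply Lemma 3.5 with $\vt_0=\arg z_0$. For $k\geq1$, expand $\cG^k=\sum_in_i\psi_i$, where the $n_i$ are integers and the $\psi_i$ are products of the automorphisms $\cM^{-1}$ and $\cN$. Define
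$$\delta_k=\sum_in_i\,\psi_i^{-1}\,\delta\,\psi_i.$$
This is a derivation of $\cB$ which commutes with $d/ds$. If $f\in\cV$, then $\delta\psi_if$ is entire and is fixed by $\psi_i^{-1}$. Hence $\delta_kf=\delta\cG^kf$ for $f\in\cV$. By (3.6),
\[
\delta_k=0\ \mbox{ on }\cK_t,\qquad\delta_ku=\delta f_{\tilde\chi^k/A}. \tag{3.13}
\]
Since $\Psi/A\not\equiv0$, the order of the pole of $\tilde\chi^k\Psi/A$ at $z_0$ tends to infinity with $k$. Distinct points $\zeta$ in (3.10) lie over distinct nonzero complex numbers. Hence the coefficient of $e^{z_0s}$ in the exponential polynomial $\delta_ku$ is a polynomial whose degree tends to infinity. Consequently the functions $\delta_ku$, $k\geq1$, span a space of infinite dimension.

Suppose now that $u$ has a closed form. Choose a nonzero polynomial $P(y_0,\dots,y_r)$ over $\cK_t$, of least total degree, with $P(u,\dots,u^{(r)})=0$ on $(0,t)$. Its degree is positive. By minimality, at least one of the analytic functions $P_j=(\partial P/\partial y_j)(u,\dots,u^{(r)})$ is not identically zero. Applying $\delta_k$ to the equation and using (3.13), we get
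$$\sum_{j=0}^rP_j(s)\frac{d^j}{ds^j}(\delta_ku)=0,\qquad k\geq1.$$
The analytic solutions of this nontrivial linear equation form a space of dimension at most $r$. This contradiction proves the theorem.
\vsp
\NI{\bf Corollary 3.6 :} {\it Suppose that $a_1$ or $a_m$ is an even integer and that some $a_j$ is not an even integer. Then no $u$ satisfying the hypothesis of Theorem 3.1 has a closed form.}
\vsp
\NI{\bf Proof :} If $\chi$ were constant, it would be zero by (3.2). Then $\tau L=L$, and every $a_j$ would be an even integer.
\vsp
\NI{\bf Remarks :} The exponents for the equation (1.1) are $0$ and $1-2H$. Thus Corollary 3.6 already shows that $g_H(\cdot,t)$ has no closed form if $H\neq\frac12$. It applies to every distributional solution, so the conclusion does not depend on the space in which (1.1) is solved.

\section{Sums of fBms with a kernel in closed form}

In this section $L(z)=\sum_j\kappa_j\sin(\pi H_j)z^{1-2H_j}$, so that $L(|\lambda|)=\Lambda(\lambda)$.
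\vsp
\NI{\bf Lemma 4.1 :} {\it If $m\geq2$ and $\chi$ is constant, then condition (ii) of Theorem 2.1 holds.}
\vsp
\NI{\bf Proof :} Put $\gamma=H_1$. By (3.2) the constant is $\chi_0=4\cos^2\pi\gamma=4\cos^2\pi H_m$. Hence $H_m=1-\gamma$ and $\gamma<\frac12$. Let $B$ be the symmetric bilinear form with
$$B(F,F)=(\tau F-F)(\tau^{-1}F-F)-\chi_0\,(\tau F)(\tau^{-1}F).$$
Then $B(L,L)=0$. On powers we have
$$B(z^a,z^b)=[(1-\chi_0)\cos\pi(a-b)-\cos\pi a-\cos\pi b+1]\,z^{a+b},$$
and in particular
\[
B(z^{1-2\gamma},z^{1-2H})=4\cos(\pi\gamma)\,\sin\pi(H-\gamma)\,\sin\pi(H-2\gamma)\;z^{2-2\gamma-2H}. \tag{4.1}
\]
We compare $L$ with an explicit solution. For $b\geq0$ and large $|z|$, let
$$L_*(z)=\kappa_1\sum_{k\geq1}b^{k-1}\sin(\pi k\gamma)z^{1-2k\gamma}=\frac{\kappa_1\sin(\pi\gamma)z^{1-2\gamma}}{e_1(z)e_{-1}(z)},\qquad e_k(z)=1-be^{ik\pi\gamma}z^{-2\gamma}.$$
Since $\tau e_k=e_{k-2}$, we find
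$$1-\frac{L_*}{\tau^{\pm1}L_*}=(1+e^{\pm2\pi i\gamma})\frac{e_{\mp1}}{e_{\pm1}}.$$
The product of these two expressions is $\chi_0$, so $B(L_*,L_*)=0$. As $\sin2\pi\gamma>0$, we can choose $b\geq0$ so that $L$ and $L_*$ have the same coefficient of $z^{1-4\gamma}$.

Suppose that $L-L_*$ is nonzero, and let its leading term at infinity be a multiple of $z^{1-2H}$. Then $H>\gamma$ and $H\neq2\gamma$. The leading term in the identity $B(L+L_*,L-L_*)=0$ shows that (4.1) vanishes, which forces $H\geq1$. In all cases, therefore, $L$ consists of the terms of $L_*$ with $k\gamma<1$. Since $m\geq2$, we have $b>0$, $H_j=j\gamma$ and $\kappa_j=\kappa_1b^{j-1}$. Finally $m\gamma=1-\gamma$ gives $\gamma=1/(m+1)$.
\vsp
\NI{\bf The explicit kernel :}
\vsp
Let $I_\nu$ and $K_\nu$ be the modified Bessel functions. The formulas which we use for them are in Watson (1944). For $\nu>-\frac12$ and $0<s<t$, define
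$$p_\nu(s)=\frac{[s(t-s)]^{\nu-1/2}}{\sqrt\pi\,\Gamma(\nu+\frac12)\,t^\nu},\qquad\alpha_\nu=\frac{K_{1+\nu}(t/2)}{K_\nu(t/2)},$$
$$y_\nu(s)=p_{1+\nu}(s)+\int_0^s\sinh(s-r)\,[p_{1+\nu}(r)+\alpha_\nu p_\nu(r)]\,dr.$$
\vsp
\NI{\bf Theorem 4.2 :} {\it Let $m\geq2$, $\gamma=1/(m+1)$ and $H_j=j\gamma$. If $\kappa_j=2$ for all $j$, then}
\[
g(s,t)=\frac{\Gamma(1-\gamma)}{\alpha_{-\gamma}}\Big(\frac t4\Big)^\gamma\,[y_{-\gamma}(s)-y_\gamma(s)], \tag{4.2}
\]
\[
w_t=\frac{\Gamma(1-\gamma)}{\Gamma(1+\gamma)}\Big(\frac t4\Big)^{2\gamma}\frac{K_{1+\gamma}(t/2)}{K_{1-\gamma}(t/2)}-1. \tag{4.3}
\]
{\it For a general geometric progression $\kappa_j=2cb^{2j\gamma}$ with $b,c>0$, the kernel is $g(bs,bt)/(cb)$ and the variance of $M_t$ is $w_{bt}/(cb^2)$, with $g$ and $w$ given by (4.2) and (4.3).}
\vsp
\NI{\bf Proof :} The last statement follows by scaling, since $\Lambda(\lambda)$ is replaced by $cb\,\Lambda(\lambda/b)$. Let $\kappa_j=2$. We have $(e^{i\pi\gamma}\lambda^{-2\gamma})^{m+1}=-\lambda^{-2}$. Summing the geometric progression in (2.2), we get
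\[
\Lambda(\lambda)=2(\lambda+\lambda^{-1})\,\Im\frac1{1-e^{i\pi\gamma}\lambda^{-2\gamma}},\qquad\lambda>0. \tag{4.4}
\]

Put $\ell=t/2$. Extend $p_\nu$ by zero outside $(0,t)$, so that $y_\nu$ is defined for all $s>0$. Poisson's integral states that $\int e^{-z(s-\ell)}p_\nu(s)ds=z^{-\nu}I_\nu(\ell z)$. Hence, for $\Re z>1$,
$$\int_0^\infty e^{-z(s-\ell)}y_\nu(s)\,ds=\frac{F_\nu(z)}{z^2-1},\qquad F_\nu(z)=z^{-\nu}[zI_{1+\nu}(\ell z)+\alpha_\nu I_\nu(\ell z)].$$
The function $F_\nu$ is even and entire, and $F_\nu(0)=\alpha_\nu(t/4)^\nu/\Gamma(1+\nu)$. The recurrence relations give $\alpha_\gamma=\alpha_{-\gamma}+2\gamma/\ell$ and $zI_{1+\gamma}(\ell z)+(2\gamma/\ell)I_\gamma(\ell z)=zI_{\gamma-1}(\ell z)$. Together with $I_{-\nu}-I_\nu=\frac2\pi\sin(\pi\nu)K_\nu$, they yield
\[
z^\gamma F_\gamma(z)-z^{-\gamma}F_{-\gamma}(z)=\frac{2\sin\pi\gamma}\pi\,[zK_{1-\gamma}(\ell z)-\alpha_{-\gamma}K_\gamma(\ell z)]. \tag{4.5}
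\]
The right side vanishes at $z=1$. Therefore
$$G(z)=\frac{F_{-\gamma}(z)-F_\gamma(z)}{\beta\,(z^2-1)},\qquad\beta=F_{-\gamma}(0),$$
is even and entire, and $|G(z)|\leq C(1+|z|)^Ne^{\ell|\Re z|}$. By the Paley-Wiener-Schwartz theorem, the function $g_0=(y_{-\gamma}-y_\gamma)/\beta$ vanishes for $s>t$, and $\hat g_0(\lambda)=e^{-i\ell\lambda}G(i\lambda)$. On $(0,t)$ it is the right side of (4.2). Since $G(i\lambda)=O(|\lambda|^{\gamma-3/2})$ and $\Lambda(\lambda)=O(|\lambda|^{1-2\gamma})$ at infinity, $g_0$ belongs to $\cH_t$.

We now check (2.3). For $\Re z\geq0$, $z\neq0$, let
$$Y(z)=\frac{F_{-\gamma}(z)}{\beta z}-\frac{(z-z^{-1})G(z)}{1-z^{-2\gamma}}=\frac{z^\gamma F_\gamma(z)-z^{-\gamma}F_{-\gamma}(z)}{\beta z\,(z^\gamma-z^{-\gamma})},\qquad Z(z)=\frac{e^{-\ell z}}z-Y(z).$$
The only zero of $z^\gamma-z^{-\gamma}$ in this region is the simple zero at $z=1$, and it is cancelled by (4.5). The second expression for $Y$ shows that $Z(z)=O(|z|^{2\gamma-1})$ at the origin. By (4.5), $e^{\ell z}Z(z)$ is bounded at infinity. The first expression for $Y$ and (4.4) give $Y(i\lambda)+Y(-i\lambda)=-\Lambda(\lambda)G(i\lambda)$, that is,
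\[
\Lambda(\lambda)G(i\lambda)=\frac{2\sin\ell\lambda}\lambda+Z(i\lambda)+Z(-i\lambda). \tag{4.6}
\]
The first term on the right is the Fourier transform of the indicator function of $(-\ell,\ell)$. For $\varphi\in C_c^\infty(-\ell,\ell)$, the functions $Z(z)\int e^{\pm zx}\varphi(x)dx$ are holomorphic in the right half plane and decrease there faster than any power of $|z|$. Their integrals over the imaginary axis vanish by Cauchy's theorem. Hence the inverse Fourier transforms of the last two terms of (4.6) vanish on $(-\ell,\ell)$. After a shift by $\ell$ we get $\Lambda(D)g_0=1$ on $(0,t)$, so $g(\cdot,t)=g_0$. Finally $w_t=G(0)=F_\gamma(0)/F_{-\gamma}(0)-1$, which is (4.3).
\vsp
\NI{\bf Proof of Theorem 2.1 :} The kernel satisfies the hypothesis of Theorem 3.1, so it is analytic on $(0,t)$. If it has a closed form, then $\chi$ is constant, and (i) or (ii) holds by Lemma 4.1. Conversely, in case (i) the kernel belongs to $\cK_t$. In case (ii) it has a closed form by Theorem 4.2, because $y_\nu''-y_\nu=p_{1+\nu}''+\alpha_\nu p_\nu\in\cK_t$.
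\vsp
\NI{\bf Remarks :} (i) Suppose that $\theta s+X_s$ is observed for $0\leq s\leq T$. By the Cameron-Martin formula, the maximum likelihood estimator of $\theta$ is the integral of $g(\cdot,T)/w_T$ with respect to the observed process, and its law is $N(\theta,1/w_T)$. Theorem 4.2 gives both explicitly. It applies, for instance, to $\sigma_1W^{1/3}+\sigma_2W^{2/3}$ with arbitrary $\sigma_1,\sigma_2>0$.
\vsp
(ii) The family in Theorem 4.2 arises because $\sum_{j=1}^mz^{-2j\gamma}=(z^{-2\gamma}-z^{-2})/(1-z^{-2\gamma})$ is a fractional linear function of a single power, with rational coefficients. This resembles the rational spectral transformations of orthogonal polynomials in Zhedanov (1997). For the role of Bessel functions in the case of a single fBm, see Dzhaparidze and van Zanten (2005).

\section{Karhunen-Lo\`eve expansions and stable processes}

Theorem 3.1 also applies to eigenvalue problems, since the polynomial in it may be zero.
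\vsp
\NI{\bf Theorem 5.1 :} {\it Let $X$ be given by (2.1) with $H_j\neq\frac12$ for some $j$, and let $t>0$. Then no eigenfunction of the covariance operator of $X$ on $L_2[0,t]$ has a closed form. This holds in particular for the fBm and the mfBm with $H\neq\frac12$.}
\vsp
\NI{\bf Proof :} Let $\varphi$ be an eigenfunction of norm one with eigenvalue $\mu$. Put $u(s)=\int_s^t\varphi(r)dr$ on $[0,t]$ and $u=0$ elsewhere. Then $\int_0^t\varphi(s)X_sds=\int u\,dX$, so $\mu=\|u\|_X^2>0$. The derivative $u'$ is the sum of $-\varphi$ and a point mass $\int_0^t\varphi(r)dr$ at the origin. Hence, on $(0,t)$,
$$\Lambda(D)u=(v*u')'=\frac d{ds}\int_0^t[v(s)+v(r)-v(s-r)]\varphi(r)\,dr=\mu\varphi'=-\mu u''.$$
Thus $L(|D|)u=0$ on $(0,t)$ with $L(|\lambda|)=\Lambda(\lambda)-\mu\lambda^2$. Here $a_1=2$, and some exponent $1-2H_j$ is not an even integer. By Corollary 3.6, $u$ has no closed form, and so neither has $\varphi=-u'$.
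\vsp
\NI{\bf Theorem 5.2 :} {\it Let $0<\alpha<2$ and $t>0$. No eigenfunction of the fractional Laplacian $|D|^\alpha$ on $(0,t)$, with zero exterior condition, has a closed form. If $\xi$ is the exit time from $(0,t)$ of the symmetric $\alpha$-stable process started at $s$, then $s\mapsto E_s(e^{-\mu\xi})$ has no closed form for any $\mu>0$.}
\vsp
\NI{\bf Proof :} An eigenfunction, extended by zero, satisfies $(|D|^\alpha-\mu)u=0$ on $(0,t)$ for some $\mu>0$. The function $u(s)=1-E_s(e^{-\mu\xi})$ vanishes outside $(0,t)$. It is the resolvent of the killed process applied to the constant $\mu$, so $(|D|^\alpha+\mu)u=\mu$ on $(0,t)$. Corollary 3.6 applies in both cases, with the exponents $\alpha$ and $0$.
\vsp
\NI{\bf Remarks :} (i) Prakasa Rao (2021) sought a closed form in order to bound the variance of the observed information of a Fourier coefficient. For $H>\frac12$ such a bound can be obtained without one. The coefficient solves $dx(s)=-\mu x(s)ds+d(W_s+W^H_s)$ with $x(0)=0$, and we take $\mu>0$. The information is $\int_0^TQ_x^2\,dw$, where $Q_x(t)=\frac d{dw_t}\int_0^tg_H(s,t)x(s)ds$.

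Let $C_T$ be the operator on the left side of (1.1), acting on $L_2[0,T]$. It satisfies $1\leq C_T\leq1+2HT^{2H-1}$. For a non-random $f\in L_2[0,T]$, the Wiener integral of $C_T^{-1}f$ has covariance $\int_0^tg_H(s,t)f(s)ds$ with $M_t$. Since $M$ generates the filtration of the mfBm (Cai et al. (2016)), this integral equals $\int_0^TQ_f\,dM$. Therefore $\int_0^TQ_f^2\,dw=(C_T^{-1}f,f)$, and we may apply this identity to each path of $x$. The process $x$ has covariance operator $VC_TV^*$, where $V$ is convolution with $e^{-\mu s}$ on $[0,T]$. We have $\|V\|\leq1/\mu$, and the Hilbert-Schmidt norm satisfies $\|V\|_{HS}^2\leq T/(2\mu)$. Hence
$${\rm Var}\int_0^TQ_x^2\,dw=2\|C_T^{-1/2}VC_TV^*C_T^{-1/2}\|_{HS}^2\leq(1+2HT^{2H-1})^2\,\frac T{\mu^3}.$$
This has the order in $\mu$ found for the fBm in Lemma A.2 of Cialenco et al. (2009).
\vsp
(ii) Our negative results concern the dependence on $s$ for fixed $t$. They exclude a finite formula for $g_H(s,t)$ of the kind described in Section 2. They do not exclude representations by infinite series, Fredholm determinants or general definite integrals. We have not determined whether the function $t\mapsto w_t$ for the mfBm satisfies an algebraic differential equation.
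\vsp
\NI{\bf References :}
\begin{description}
\item Cai, C., Chigansky, P. and Kleptsyna, M. (2016) Mixed Gaussian processes: a filtering approach, {\it Ann. Probab.}, {\bf 44}, 3032-3075.

\item Cheridito, P. (2001) Mixed fractional Brownian motion, {\it Bernoulli}, {\bf 7}, 913-934.

\item Chigansky, P. and Kleptsyna, M. (2018) Exact asymptotics in eigenproblems for fractional Brownian covariance operators, {\it Stochastic Process. Appl.}, {\bf 128}, 2007-2059.

\item Chigansky, P. and Kleptsyna, M. (2019) Statistical analysis of the mixed fractional Ornstein-Uhlenbeck process, {\it Theory Probab. Appl.}, {\bf 63}, 408-425.

\item Chigansky, P. and Kleptsyna, M. (2024) Asymptotic analysis in problems with fractional processes, arXiv:2409.09377.

\item Cialenco, I., Lototsky, S.V. and Posp\'{\i}\v{s}il, J. (2009) Asymptotic properties of the maximum likelihood estimator for stochastic parabolic equations with additive fractional Brownian motion, {\it Stoch. Dyn.}, {\bf 9}, 169-185.

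\item Dzhaparidze, K. and van Zanten, H. (2005) Krein's spectral theory and the Paley-Wiener expansion for fractional Brownian motion, {\it Ann. Probab.}, {\bf 33}, 620-644.

\item \'Ecalle, J. (1985) {\it Les Fonctions R\'esurgentes, Tome III}, Publications Math\'ematiques d'Orsay.

\item H\"ormander, L. (1990) {\it The Analysis of Linear Partial Differential Operators I}, Second edition, Springer, Berlin.

\item Kleptsyna, M.L. and Le Breton, A. (2002) Statistical analysis of the fractional Ornstein-Uhlenbeck type process, {\it Stat. Inference Stoch. Process.}, {\bf 5}, 229-248.

\item Levin, B.Ya. (1996) {\it Lectures on Entire Functions}, American Mathematical Society, Providence.

\item Martinet, J. and Ramis, J.-P. (1991) Elementary acceleration and multisummability I, {\it Ann. Inst. H. Poincar\'e Phys. Th\'eor.}, {\bf 54}, 331-401.

\item Mishura, Y. (2015) Maximum likelihood drift estimation for the mixing of two fractional Brownian motions, arXiv:1506.04731.

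\item Mishura, Y., Ralchenko, K. and Yakovliev, M. (2026) Drift parameter estimation in the double mixed fractional Brownian model via solutions of Fredholm equations with singular kernels, arXiv:2603.05244.

\item Molchan, G.M. and Golosov, Yu.I. (1969) Gaussian stationary processes with asymptotic power spectrum, {\it Soviet Math. Dokl.}, {\bf 10}, 134-137.

\item Norros, I., Valkeila, E. and Virtamo, J. (1999) An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, {\it Bernoulli}, {\bf 5}, 571-587.

\item Prakasa Rao, B.L.S. (2021) Parametric estimation for processes driven by infinite dimensional mixed fractional Brownian motion, arXiv preprint, March 2021.

\item Rubel, L.A. (1989) A survey of transcendentally transcendental functions, {\it Amer. Math. Monthly}, {\bf 96}, 777-788.

\item Ukai, S. (1971) Asymptotic distribution of eigenvalues of the kernel in the Kirkwood-Riseman integral equation, {\it J. Math. Phys.}, {\bf 12}, 83-92.

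\item Watson, G.N. (1944) {\it A Treatise on the Theory of Bessel Functions}, Second edition, Cambridge University Press.

\item Zhang, C. (2026) Eigenvalues and eigenfunctions of the fractional Laplacian on the interval, arXiv:2608.23457.

\item Zhedanov, A. (1997) Rational spectral transformations and orthogonal polynomials, {\it J. Comput. Appl. Math.}, {\bf 85}, 67-86.
\end{description}
\end{document}
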